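# Pay the Bias Once: The Closed-Loop Cost of Tree Search with Noisy Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search (TS) with a pre-trained value function maximizes over many noisy leaves, and so it overestimates. Hallak et al. (2021) quantified this bias for one decision and proposed Bellman-Corrected Tree Search (BCTS) to cancel it. We ask how much return is lost when the search is repeated at every step, and determine the worst case over deterministic environments. With $A$ actions, depth $d$, discount $\gamma$, and independent Gaussian errors whose standard deviations lie between $\sigma_o$ and $\sigma_e$, the loss per step is

$$\gamma^d\sqrt{2\log A}\,\max\{\sigma_e,\ \sigma_e\sqrt{d+1}-\gamma\sigma_o\sqrt d\}.$$

This holds up to absolute constants, and the ratio tends to one as $A$ grows. For equal variances and long horizons, the $\sqrt d$ bias is therefore paid only once. The recurring loss neither grows nor vanishes with depth, even when the pre-trained policy is optimal. An oracle that cancels the bias exactly removes the second term of the maximum and leaves the first. For general i.i.d. errors, the recurring loss is governed by the largest increment of the bias between consecutive depths. It stays bounded in $d$ exactly when the upper tail of the error halves over a fixed distance.

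## 1 Introduction

A trained agent with access to a simulator can search before it acts. It expands a tree of depth $d$, scores the leaves with its value function, plays the first action of the best branch, and searches again. Hallak et al. [1] found that this can make strong Atari agents worse. They traced the failure to the maximum over noisy leaves, whose bias has order $\sigma\sqrt{d\log A}$ for errors of size $\sigma$. Similar failures have since been reported for language models [2] and in model-based reinforcement learning [3].

The analyses in [1, 2] concern a single decision, but an agent is judged by its return. We therefore ask: *how much of the bias does the agent pay over a whole trajectory?*

Two answers suggest themselves. Classical lookahead bounds [4, 5] charge the largest leaf error at every step, so the loss might grow like $\sqrt d$. On the other hand, a maximum of many Gaussians is concentrated, and the bound for corrected search in [1] improves with depth. Once the bias is removed, the loss might then decay like $1/\sqrt d$.

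For equal variances and long horizons, both answers are wrong. Every leaf below the chosen action has a continuation of the same true value in the next search. A subtree that attracts the agent through its many leaves keeps that advantage afterward, so the environment cannot charge for it twice. Only the bias created by one level of branching can recur, and we construct environments in which it does recur, at any depth. The picture changes when errors shrink along the pre-trained policy. The advantage then fades, and part of it can be charged again.

**Our Contributions.** (1) We determine the worst-case loss of vanilla TS under Gaussian errors, with an asymptotically sharp constant. (2) We show that its depth-independent part persists for an optimal pre-trained policy. (3) We determine what an exact bias correction achieves, and show that estimating the correction from Bellman errors can itself cost order $\sqrt d$. (4) We extend the analysis to all continuous i.i.d. errors of mean zero.

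## 2 Preliminaries

We consider deterministic Markov Decision Processes (MDPs) with actions $\{0,\dots,A-1\}$, $A\ge2$, bounded rewards $r$, and discount $\gamma\in(0,1)$. States are finite words of actions, and the initial state $s_0$ is the empty word. The word $sa$ denotes both the pair $(s,a)$ and the next state. Logarithms are natural.

A deterministic pre-trained policy $\pi_o$ has values $V^{\pi_o}$ and $Q^{\pi_o}$. The agent holds the estimate $\hat Q(s,a)=Q^{\pi_o}(s,a)+\xi(sa)$. The errors $\xi$ are drawn once, before the episode. An *instance* consists of an MDP, a policy $\pi_o$, and a law for the errors.

**Vanilla tree search.** Fix $d\ge0$. The leaves of the search at $s$ are the $A^{d+1}$ words $z=sa_0\cdots a_d$. Let $Z_{s,a}$ be the set of those with $a_0=a$. The true value of a leaf is

$$u_s(z)=\sum_{t=0}^{d-1}\gamma^t r(sa_0\cdots a_{t-1},a_t)+\gamma^dQ^{\pi_o}(sa_0\cdots a_{d-1},a_d).$$

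As in [1], define

$$Q_d(s,a)=\max_{z\in Z_{s,a}}u_s(z),\qquad \hat Q_d(s,a)=\max_{z\in Z_{s,a}}\big[u_s(z)+\gamma^d\xi(z)\big].$$

The policy $\pi_d$ maximizes $\hat Q_d(s,\cdot)$, breaking ties in a fixed order. The case $d=0$ is the greedy agent without search.

**Loss per step.** We measure a search policy $\pi$ by

$$\ell(\pi)=\frac{1-\gamma}{\gamma^d}\Big(V^{\pi_o}(s_0)-\mathbb E\,V^{\pi}(s_0)\Big). \tag{1}$$

Discounting shrinks every leaf error by $\gamma^d$. We divide this factor out to isolate the other effects of depth; it is close to one when $d\ll1/(1-\gamma)$. Throughout, $\kappa>0$ denotes an absolute constant.

## 3 Pricing the Tree Search Bias

We first relate consecutive searches. We then compute the worst case for Gaussian errors, and finally turn to optimal agents. Appendix A contains all the proofs.

### 3.1 From one decision to a trajectory

Let $z^+=z\,\pi_o(z)$ be the word $z$ extended by the pre-trained action. The Bellman equation for $\pi_o$ gives

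$$u_s(z)=r(s,a)+\gamma\,u_{sa}(z^+)\qquad\text{for }z\in Z_{s,a}. \tag{2}$$

This identity shows why the analysis in [1] cannot simply be iterated. That analysis assumes that all leaves below a root action have the same true value. Suppose this holds at both $s$ and $sa$, with $d\ge1$. By (2), all actions at $sa$ then have the same $Q_d$, and no mistake is possible there. We must therefore allow arbitrary leaf values.

For a fixed state $s$, write $v(z)=\gamma^{-d}u_s(z)$, $p_a=\Pr(\pi_d(s)=a)$, and

$$M_a=\max_{z\in Z_{s,a}}[v(z)+\xi(z)],\qquad M_a^+=\max_{z\in Z_{s,a}}[v(z)+\gamma\,\xi(z^+)].$$

**Lemma 3.1.** *Suppose that the errors have mean zero, that $\sup_z\mathbb E|\xi(z)|<\infty$, and that the families of errors at different word lengths are independent. Then $\ell(\pi_d)\le\sup_sD(s)$, where*

$$D(s):=\mathbb E\max_aM_a-\sum_ap_a\mathbb EM_a^+\ \le\ \mathbb E\max_a(M_a-\mathbb EM_a)+\max_a(\mathbb EM_a-\mathbb EM_a^+). \tag{3}$$

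The first term on the right is a maximum of only $A$ centered variables. The second is the bias that disappears between two searches. Bias that carries over to the next search does not enter. The proof also allows $V^{\pi_o}(s_0)$ in (1) to be replaced by the larger value $\max_aQ_d(s_0,a)$, so our upper bounds also certify improvement over $\pi_o$ when that value is high enough.

### 3.2 Analysis of the Gaussian case

**Assumption 1.** The errors are independent, with $\xi(z)\sim\mathcal N(0,\sigma(z)^2)$. For some $\sigma>0$ and $\lambda\in(0,1]$, every $z$ satisfies $0<\sigma(z)\le\sigma$ and $\sigma(z^+)\ge\lambda\sigma(z)$.

The parameter $\lambda$ limits how fast the estimate becomes accurate when $\pi_o$ is followed. Standard deviations in $[\sigma_o,\sigma_e]$, as in [1], satisfy the assumption with $\sigma=\sigma_e$ and $\lambda=\sigma_o/\sigma_e$. If the variance never decreases along $\pi_o$, then $\lambda=1$, however much it differs between states.

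Let $\mathcal L$ be the supremum of $\ell(\pi_d)$ over instances satisfying Assumption 1, and let

$$\Gamma=\sigma\sqrt{2\log A}\,\max\big\{1,\ \sqrt{d+1}-\gamma\lambda\sqrt d\big\}.$$

**Theorem 3.2.** *For all $A,d,\gamma,\lambda$,*

$$\kappa\Gamma\le\mathcal L\le\min\{2\Gamma,\ \Gamma+6\sigma\}.$$

*Moreover, $\mathcal L/\Gamma\to1$ along every sequence of parameters with $\Gamma/\sigma\to\infty$. The lower bounds use only the standard deviations $\sigma$ and $\lambda\sigma$.*

At $\gamma=1$, the second term of $\Gamma$ is the leading part of the bias gap in [1, Lemma 3.4]. The index is shifted by one because we count the last action $a_d$ among the branchings. With $\theta=\gamma\lambda$, this term is the larger one exactly when

$$d>\frac{4\theta^2}{(1-\theta^2)^2}.$$

Below this depth, $\Gamma$ is the same as with no search. For equal variances and $\gamma=0.99$, the threshold is about $9900$. For $\theta=1/2$, which corresponds to the Bellman error ratio reported for Frostbite in [1], it is less than $2$.

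Up to a factor of two, the upper bound survives correlations within a search.

**Proposition 3.3.** *Suppose the errors are centered and jointly Gaussian, have variances at most $\sigma^2$, and are independent across word lengths. Suppose also that*

$$\operatorname{Var}\big(\xi(z^+)-\xi(y^+)\big)\ge\lambda^2\operatorname{Var}\big(\xi(z)-\xi(y)\big)$$

*for all words $y,z$ of equal length. Then $\ell(\pi_d)\le\sigma\sqrt{2\log A}\,\big(1+(1-\gamma\lambda)\sqrt d\big)$.*

For $\lambda=1$, undoing the normalization gives

$$V^{\pi_o}(s_0)-\mathbb EV^{\pi_d}(s_0)\le\gamma^d\sigma\left(\sqrt{2d\log A}+\frac{\sqrt{2\log A}}{1-\gamma}\right).$$

The extreme value bias appears once, with no factor of the horizon.

### 3.3 Degradation of an optimal agent

One of the instances behind Theorem 3.2 has a suboptimal $\pi_o$. Depth might seem more useful when $\hat Q$ is an unbiased estimate of the optimal value. In the worst case it is not.

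**Theorem 3.4.** *There are numbers $\rho_A\ge\kappa$, with $\rho_A\to1$ as $A\to\infty$, such that the following holds. For every $A$ and $d$, and all $\gamma$ sufficiently close to $1$, there is an instance with i.i.d. $\mathcal N(0,\sigma^2)$ errors and an optimal $\pi_o$ in which*

$$\ell(\pi_d)\ge\rho_A\,\sigma\sqrt{2\log A}.$$

To force a constant loss per step, we must keep the agent from following an optimal path for long. Traps along that path pull it off, but they also add noisy leaves that make the path more attractive. We resolve this by giving the $j$-th trap a cost of order $j^3$ and about $j^6$ levels of branching. The score of its best leaf is then concentrated on a scale of about $j^{-3}$. Any number of traps fit into a bounded range of scores, at spacings of order $j^{-2}$, with the nearest trap on top.

## 4 The Reach of a Bias Correction

BCTS aims to cancel the difference between the biases of the root actions. We first grant that aim in full. Let $\pi_d^{\rm or}$ be the oracle policy that maximizes

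$$\hat Q_d(s,a)-\big(\mathbb E\hat Q_d(s,a)-Q_d(s,a)\big),$$

which is an unbiased estimate of $Q_d(s,a)$ in every instance.

**Theorem 4.1.**

1. *Under Assumption 1, $\ell(\pi_d^{\rm or})\le\sigma\sqrt{2\log A}$.*
2. *For i.i.d. $\mathcal N(0,\sigma^2)$ errors, the supremum of $\ell(\pi_d^{\rm or})/(\sigma\sqrt{2\log A})$ is at least $\kappa$. It tends to $1$ as $A\to\infty$, uniformly in $d$ and $\gamma$.*
3. *For every $A$ and $d$, and all $\gamma$ sufficiently close to $1$, some instance with these errors and an optimal $\pi_o$ has $\ell(\pi_d^{\rm or})\ge\kappa\sigma$.*

An exact correction thus removes the whole dependence on $\lambda$, which supports the motivation for BCTS. It does not make the loss decay with depth. When leaf values are constant below each root action, [1, Theorem 3.5] gives a corrected decision an expected regret of $O(\gamma^d\sigma/\sqrt{d\log A})$. For general MDPs this decay fails, even on average over time.

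The practical algorithm estimates the correction from the Bellman errors $|\hat Q_1(s,a)-\hat Q_0(s,a)|$. Let $\hat\delta_o$ be this error for $a=\pi_o(s)$, and let $\hat\delta_e$ be its average over the other actions. BCTS subtracts $\gamma^dB$ from the estimate of each of those other actions, where [1, Eq. (6)]

$$B=\sqrt{\log A}\,\big(\hat\delta_e\sqrt d-\hat\delta_o\sqrt{d-1}\big)-(\hat\delta_e-\hat\delta_o)/\sqrt8. \tag{4}$$

**Proposition 4.2.** *For $A=2$, every $d\ge2$ and every $\gamma$, there is an instance with i.i.d. $\mathcal N(0,\sigma^2)$ errors and an optimal $\pi_o$ in which $\ell(\pi_d^{\rm BCTS})\ge\kappa\sigma\sqrt d$.*

For the same errors, vanilla TS loses $O(\sigma)$ whenever $d\le(1-\gamma)^{-2}$. The estimation error in (4) is multiplied by $\sqrt d$ and recurs at every step. The proposition concerns the formula as published, in which $B$ may be negative.

## 5 Beyond Gaussian Errors

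**Assumption 2.** The errors are i.i.d. with mean zero and a continuous distribution function $F$.

Let $x_k$ be the least solution of $F(x)^{A^k}=e^{-1}$. In Extreme Value theory, this is the location of the maximum of $A^k$ errors. The increment $w_k=x_{k+1}-x_k>0$ measures the bias added by one more level of branching. Put

$$W_d=\max_{0\le k\le d}w_k,\qquad S_d=\sum_{k=0}^dw_k,\qquad R_d=\mathbb E(x_0-\xi)_++\sum_{j\ge1}A^{1-j}w_{d+j}.$$

Let $d'$ be the largest $k\ge1$ with $k+1+7\log k\le d$, or $0$ if there is none. Thus $d'=d-O(\log d)$.

**Theorem 5.1.** *The supremum $\mathcal L^F$ of $\ell(\pi_d)$ under Assumption 2 satisfies*

$$\max\Big\{\frac{W_{d'}}{56},\ \frac{(1-\gamma)S_d}{7}\Big\}\ \le\ \mathcal L^F\ \le\ 9W_d+(1-\gamma)S_d+2R_d.$$

Up to the remainder $R_d$ and the gap between $d'$ and $d$, the sum of the increments is paid once and the largest increment is paid at every step. Gaussian increments tend to zero, so only the first few matter. For heavy tails, the last ones dominate.

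**Corollary 5.2.** *Let $\mathcal L_d^F=\limsup_{\gamma\to1}\mathcal L^F$. Then $\inf_d\mathcal L_d^F>0$. Moreover, $\sup_d\mathcal L_d^F<\infty$ if and only if there is $h>0$ such that*

$$\Pr(\xi>x+h)\le\tfrac12\Pr(\xi>x)\qquad\text{for all large }x.$$

*For fixed $A$ and $F$, the following rates hold as $d\to\infty$.*

| Tail $\Pr(\xi>x)$ | Bias $S_d$ | Recurring loss $\mathcal L_d^F$ |
|---|---|---|
| Zero for large $x$ | $\Theta(1)$ | $\Theta(1)$ |
| Gaussian | $\Theta(\sqrt d)$ | $\Theta(1)$ |
| $\sim Ce^{-x^\alpha}$, $\alpha\ge1$ | $\Theta(d^{1/\alpha})$ | $\Theta(1)$ |
| $\sim Ce^{-x^\alpha}$, $0<\alpha<1$ | $\Theta(d^{1/\alpha})$ | $\Theta(d^{1/\alpha-1})$ |
| $\sim Cx^{-\alpha}$, $\alpha>1$ | $\Theta(A^{d/\alpha})$ | $A^{d/\alpha}$, up to a factor polynomial in $d$ |

## 6 Related work

Overestimation from maximizing noisy values goes back to Thrun and Schwartz [6]. The closest works to ours are [1] and its beam search counterpart [2]. Both analyze one selection among two classes of candidates. We allow arbitrary true values and bound the return. Chang et al. [3] study search-induced overestimation empirically.

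The standard guarantees for lookahead policies assume a uniform bound on the value error [4, 5, 7]. Applied to the largest error in each search, that reasoning gives $\ell=O(\sigma\sqrt{(d+1)\log A})$. For equal variances and long horizons, Theorem 3.2 removes the factor $\sqrt{d+1}$ and shows that the remaining order cannot be improved. The literature on lookahead pathology exhibits games [8] and single-agent problems [9] in which deeper search decides worse. Corollary 5.2 identifies the error laws for which the recurring damage in an MDP can grow without bound.

Several ideas in our proofs are borrowed. Extending the previous plan by a base action is the standard argument in model predictive control [10] and rollout [11]; we apply it to the expected noisy maximum. Bounding selection bias through the probabilities of selection follows Russo and Zou [12]. The instance in Lemma A.3, where the agent keeps abandoning unfinished plans, resembles the task abandonment examples of Kleinberg and Oren [13].

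## 7 Discussion

The size of the overestimation bias does not by itself determine the harm done by TS. The worst-case recurring loss depends on how much one level adds to the bias and on how much of it fades between searches. This suggests measuring the upper tail of the value error and its decay along $\pi_o$, in addition to its variance.

The loss that depth cannot remove comes from replanning. Under Assumption 1, an agent that executes its whole winning branch loses at most $\gamma^d\mathbb E\max_z\xi(z)\le\gamma^d\sigma\sqrt{2(d+1)\log A}$ in expectation every $d+1$ steps. This agrees with the known benefit of non-stationary policies [14].

Our results have limitations. They assume deterministic transitions and errors that are independent across depths. The hard instances use rewards much larger than the errors, and the constants in Theorem 4.1(3) and Proposition 4.2 are very small. For polynomial tails, a gap polynomial in $d$ remains.

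**Broader Impact.** This work is theoretical. Its upper bounds may help in assessing the risk of adding search to a deployed agent. Its lower bounds are worst cases and do not predict scores on any particular benchmark.

## A Theory: Proofs

In the Gaussian results we scale to $\sigma=1$ and write $b=\sqrt{2\log A}>1$ and $\theta=\gamma\lambda$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $g(x)=e^{-x^2/2}$. We use the following standard facts.

- **Tails.** For $x\ge0$, $\varphi(x+1)\le\bar\Phi(x)\le g(x)$. For $x\ge1$, $\bar\Phi(x)\ge\varphi(x)/(2x)$.
- **Concentration [15].** A $1$-Lipschitz function $M$ of a standard Gaussian vector has $\operatorname{Var}M\le1$ and $\mathbb Ee^{t(M-\mathbb EM)}\le e^{t^2/2}$. For any $n$ such functions, $\mathbb E\max_i(M_i-\mathbb EM_i)\le\sqrt{2\log n}$.
- **Sudakov–Fernique [16].** If Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

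### A.1 Proof of Lemma 3.1

Let $\Psi(s)=\mathbb E\max_a\hat Q_d(s,a)=\gamma^d\mathbb E\max_aM_a$, which is bounded in $s$. Restrict the search at $sa$ to the leaves $z^+$ with $z\in Z_{s,a}$. By (2), $r(s,a)+\gamma\Psi(sa)\ge\gamma^d\mathbb EM_a^+$. Hence

$$\Psi(s)\le\sum_ap_a\big[r(s,a)+\gamma\Psi(sa)\big]+\gamma^dD(s). \tag{5}$$

The state $s_t$ is determined by errors at lengths at most $t+d$, and the search at time $t$ reads errors at length $t+d+1$. Given the past, the action therefore has the law $(p_a)$ belonging to $s_t$. Multiply (5) at $s_t$ by $\gamma^t$, take expectations, and sum over $t$:

$$\Psi(s_0)\le\mathbb EV^{\pi_d}(s_0)+\frac{\gamma^d}{1-\gamma}\sup_sD(s).$$

Since the errors are centered, $\Psi(s_0)\ge\max_aQ_d(s_0,a)\ge V^{\pi_o}(s_0)$. This proves the bound on $\ell$.

For (3), let $m_a=\mathbb EM_a$ and $a^*=\pi_d(s)$. Then $D(s)=\mathbb E[M_{a^*}-m_{a^*}]+\sum_ap_a(m_a-\mathbb EM_a^+)$, and each term is at most the corresponding maximum. ∎

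### A.2 Proof of Proposition 3.3

Each $M_a$ is a $1$-Lipschitz function of a standard Gaussian vector, so the first term in (3) is at most $b$. For the second term, take maxima over the $A^d$ leaves in $Z_{s,a}$:

$$\mathbb EM_a\le\mathbb E\max_z[v(z)+\theta\xi(z)]+(1-\theta)\,\mathbb E\max_z\xi(z)\le\mathbb EM_a^++(1-\theta)b\sqrt d.$$

The last step uses Sudakov–Fernique. ∎

### A.3 Proof of Theorem 3.2: upper bounds

Assumption 1 implies the hypotheses of Proposition 3.3, which gives $\mathcal L\le2\Gamma$.

For the additive bound, let $q$ be a positive probability vector and let $\nu\ge0$ have sum at most $1$. Since $\log_+x\le x/e$,

$$\sum_iq_i\log_+(\nu_i/q_i)\le1/e. \tag{6}$$

**Lemma A.1.** *Let $M=\max_i(v_i+\sigma_iG_i)$, with independent standard normal $G_i$ and $0<\sigma_i\le1$. For every positive probability vector $q$,*

$$\mathbb EM\ge\sum_iq_i\Big(v_i+\sigma_i\sqrt{2\log(1/q_i)}\Big)-4.$$

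*Proof.* Put $t=\mathbb EM+1$ and $t_i=(t-v_i)/\sigma_i\ge0$. Since $\operatorname{Var}M\le1$, Cantelli's inequality gives $\Pr(M\le t)\ge1/2$. By independence, $\sum_i\bar\Phi(t_i)\le\log2$. The numbers $\nu_i=g(t_i+2)\le\varphi(t_i+1)\le\bar\Phi(t_i)$ therefore have sum at most $1$. Also,

$$\sqrt{2\log(1/q_i)}\le t_i+2+\sqrt{2\log_+(\nu_i/q_i)}.$$

By (6) and Jensen's inequality, the sum in the statement is at most $t+2+\sqrt{2/e}\le\mathbb EM+4$. ∎

Fix $s$, and let $p_z>0$ be the probability that leaf $z$ wins. For a standard normal $G$ and an event $E$, Jensen's inequality gives $e^{t\mathbb E[G\mid E]}\le e^{t^2/2}/\Pr(E)$ for all $t$. Hence $\mathbb E[G\mid E]\le\sqrt{2\log(1/\Pr(E))}$, and

$$\mathbb E\max_aM_a\le\sum_zp_z\Big(v(z)+\sigma(z)\sqrt{2\log(1/p_z)}\Big).$$

Apply Lemma A.1 to each $M_a^+$ with $q_z=p_z/p_a$, and use $\gamma\sigma(z^+)\ge\theta\sigma(z)$. Subtracting gives

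$$D(s)\le4+\mathbb Ef(X,Y),\qquad f(x,y)=\sqrt{2(x+y)}-\theta\sqrt{2y}\ge0.$$

Here a leaf $z$ is drawn from $(p_z)$, $a$ is its first action, $X=\log(1/p_a)$, and $Y=\log(p_a/p_z)$. We have

$$f(X,Y)\le f\big(\log A,\ \min\{Y,d\log A\}\big)+\sqrt{2(X-\log A)_++2(Y-d\log A)_+}.$$

By (6) with uniform $\nu$, each positive part has mean at most $1/e$. The square root thus has mean less than $2$.

The derivative of $f(\log A,y)$ in $y$ has the sign of $\sqrt{y/(\log A+y)}-\theta$, which is increasing. The maximum over $[0,d\log A]$ is therefore at an endpoint, and it equals $\Gamma$. So $D(s)\le\Gamma+6$. ∎

### A.4 Tools for the lower bounds

**Lemma A.2.** *If integer random times $0=T_0<T_1<\cdots$ satisfy $\mathbb E[T_{i+1}-T_i]\le\tau$, then $(1-\gamma)\mathbb E\sum_i\gamma^{T_i}\ge1/\tau$.*

*Proof.* By Jensen's inequality, $\mathbb E\gamma^{T_i}\ge\gamma^{i\tau}$. Since $\tau\ge1$, we have $1-\gamma^\tau\le\tau(1-\gamma)$. ∎

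**Lemma A.3.** *Let Assumption 2 hold, let $c>0$, and let $k=0$ or $1\le k\le d-1$. Let $p>0$ be the probability that the maximum of $(A-1)A^k$ errors exceeds the maximum of $A^k$ other errors by more than $c$. Then*

$$\sup\ell(\pi_d)\ge\frac{cp}{1/p+k(1-p)^{d-1-k}}.$$

*For $k=0$ the bound is $cp^2$, and it also holds for $\pi_d^{\rm or}$.*

*Proof.* Give every word an *age*, starting with age $d$ for the empty word. Call the $k$ ages $j$ with $d-1-k\le j\le d-2$ *wide*. At a wide age, every action increases the age by one. At any other age, action $0$ increases it by one, and every other action is a *switch*, which resets it to $0$. Let $C(s)$ be the sum of $c\gamma^{t+d}$ over the times $t$ at which the word $s$ switches.

Fix an integer $T$ and a number $L\ge c/(1-\gamma)$. For $|s|\le T+d$, set

$$U(s)=\begin{cases}-C(s)&\text{if the age of }s\text{ is at least }d,\\-L&\text{otherwise.}\end{cases}$$

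Longer words inherit $U$ from their parents. The rewards $r(s,a)=\gamma^{-|s|}(U(sa)-U(s))$ are bounded. Every state has an action of reward zero: a switch at age $d-1$, and action $0$ at all other ages. Let $\pi_o$ play it. Then $V^{\pi_o}\equiv0$ and $u_s(z)=\gamma^{-|s|}(U(z)-U(s))$. The return of any trajectory is $U(s_{T+d})\le-C(s_T)$.

Consider a search at a time $t<T$. In the limit $L\to\infty$, only leaves of age at least $d$ can win. They are of two kinds.

- Between $1$ and $A^k$ leaves have no switch after $s_t$.
- If the current age is not wide, $(A-1)A^k$ leaves have their only new switch at the first action. Their values $v(z)$ are lower by $c$.

In this limit, the agent switches with probability at least $p$ at every age that is not wide, including at time $0$. After a switch, it reaches the wide ages before the next switch with probability at most $(1-p)^{d-1-k}$. The mean time between switches is therefore at most $1/p+k(1-p)^{d-1-k}$. Let $L\to\infty$ and then $T\to\infty$, and apply Lemma A.2 conditionally on a switch at time $0$.

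When $k=0$, each root action has exactly one leaf of age at least $d$. All biases then tend to zero as $L\to\infty$, so the oracle policy has the same limit. ∎

**Conventions.** The remaining instances are finite automata unfolded into trees. An action of *cost* $c\ge0$ has reward $-\gamma^dc$, and it is *free* if $c=0$. Every state has a free action, which $\pi_o$ plays, so $\pi_o$ is optimal and $V^{\pi_o}\equiv0$. The *score* of a leaf and the loss are then

$$v(z)+\xi(z)=\xi(z)-\sum_{t=0}^d\gamma^t\operatorname{cost}(a_t),\qquad \ell=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\operatorname{cost}_t.$$

A *blocked* action has cost $L$ and leads to states where all actions are free. We let $L\to\infty$ with everything else fixed. The action probabilities of $\pi_d$ and $\pi_d^{\rm or}$ converge to those obtained by deleting the leaves that use a blocked action. By Fatou's lemma, it suffices to prove lower bounds after this deletion, at an arbitrarily small loss in the constants. A step is *forced* if action $0$ is free and the others are blocked. It is *open* if all actions are free.

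### A.5 Proof of Theorem 3.2: lower bounds

Let $m\ge\eta\ge1$. Since $e^{m^2/2}\varphi(m-\eta+1)\ge e^{(\eta-1)m/2}/\sqrt{2\pi}$, the maximum of $n\ge e^{m^2/2}/5$ independent standard normals satisfies

$$\Pr(\max\le m-\eta)\le e^{-n\bar\Phi(m-\eta)}\le13\,e^{-(\eta-1)m/2}. \tag{7}$$

**The first term.** Apply Lemma A.3 with $k=0$ and standard normal errors. The choice $c=1$ gives $\mathcal L\ge\bar\Phi(1/\sqrt2)^2$. For large $A$, take $c=b-2\sqrt b$. Then (7), with $m=b$ and $\eta=\sqrt b$, gives $p\to1$. Hence $\mathcal L\ge(1-o(1))b$ as $A\to\infty$, uniformly in the other parameters.

**The second term.** The two terms coincide for $d=0$, so let $d\ge1$. Put $m=b\sqrt{d+1}$, $m'=b\sqrt d$, and $\Gamma_2=m-\theta m'$. Assume $\Gamma_2$ is large, and set

$$\eta=\sqrt{\Gamma_2},\qquad c_0=m-2\eta,\qquad c=(m-\lambda m'-2\eta)_+.$$

The instance has the following states.

- At the initial state, action $0$ is free and leads to forced steps forever. The other actions cost $c_0$ and lead to a *gate*.
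- At a gate, $\lceil A/2\rceil$ actions cost $c$ and lead to a gate. The other $\lfloor A/2\rfloor$ are free. They lead through $d-1$ open steps and one forced step back to a gate.

The pairs that lead into this last forced step have standard deviation $1$. All other pairs have standard deviation $\lambda$.

From the initial state or a gate, at least $\lceil A/2\rceil\lfloor A/2\rfloor A^{d-1}\ge A^{d+1}/5$ leaves pay only at the first action and have standard deviation $1$. By (7), one of their errors exceeds $m-\eta$, except with probability at most $13e^{-(\eta-1)m/2}$.

At the initial state, the free action has one leaf. Its error exceeds $\eta$ with probability at most $\bar\Phi(\eta)$. So the agent pays $c_0$ with a probability $p_0$ that tends to $1$ as $\eta\to\infty$.

At a gate, the free actions have at most $A^d$ leaves in total, all of standard deviation $\lambda$. Their maximum exceeds $\lambda m'+\eta$ with probability at most $A^dg(m'+\eta)\le e^{-\eta m'}$. If $c>0$, the agent therefore fails to pay with probability at most

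$$\delta=13e^{-(\eta-1)m/2}+e^{-\eta m'}.$$

Each failure takes $d+1$ steps, so the mean time between payments is at most $\tau=1+(d+1)\delta/(1-\delta)$. Since $m,m'\ge\sqrt d$, we have $\tau\to1$ as $\eta\to\infty$, uniformly in $d$. Lemma A.2 gives

$$\ell\ge p_0\Big[(1-\gamma)(c_0-c)+\frac c\tau\Big]\ge\frac{p_0}{\tau}\big[(1-\gamma)c_0+\gamma c\big]\ge\frac{p_0}{\tau}(\Gamma_2-2\eta).$$

If $c=0$, the first payment alone gives the same bound. Thus $\mathcal L\ge(1-o(1))\Gamma_2$ as $\Gamma_2\to\infty$.

Since $\Gamma=\max\{b,\Gamma_2\}$, these bounds and Section A.3 show that $\mathcal L/\Gamma\to1$ whenever $\Gamma\to\infty$. For bounded $\Gamma$, the constant lower bound above gives $\mathcal L\ge\kappa\Gamma$. ∎

### A.6 Proof of Theorem 3.4

Fix $\epsilon\in(0,1/12]$, $\delta\in(0,1/2]$, and an integer $1\le h\le d+1$. Put $\beta=b\sqrt h$ and $J=\lfloor((d+1)/h)^{1/6}\rfloor$.

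The instance has *rungs* $1,\dots,J$ and starts at rung $1$. Action $0$ is free and moves to the next rung. From rung $J$, it leads through $d$ forced steps back to rung $1$. At rung $j$, every other action enters *trap* $j$. This costs

$$c_j=\beta\,(j^3-\epsilon-\epsilon/j)$$

and leads through $hj^6-1$ open steps to rung $1$. The number of paths through trap $j$ is

$$n_j=(A-1)A^{hj^6-1}\in\big[\tfrac12e^{\beta^2j^6/2},\ e^{\beta^2j^6/2}\big].$$

We first analyze the search at rung $j$ with $\gamma=1$ in the scores and $\beta\ge2$. Define

$$y_j=\beta\epsilon\Big(1+\frac1{2j}+\frac1{2(j+1)}\Big),\qquad\eta_j=\frac{\epsilon}{2j(j+1)}.$$

Then $y_j+c_j=\beta(j^3-\eta_j)$, and $y_j+c_i\ge\beta(i^3+\eta_{i-1})$ for $i>j$.

**The trap scores above $y_j$.** Since $hj^6\le d+1$, at least $n_j$ leaves enter trap $j$ at once and pay nothing else. The probability that none scores above $y_j$ is at most $\exp(-n_j\bar\Phi(y_j+c_j))$, and

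$$n_j\bar\Phi(y_j+c_j)\ge\frac{\exp\big(\beta^2(j^3\eta_j-\eta_j^2/2)\big)}{11\beta j^3}\ge\frac{\exp(\beta^2\epsilon j/8)}{11\beta j^3}.$$

The right side tends to infinity with $\beta$, uniformly in $j$.

**The free action scores below $y_j$.** No search from a rung takes an action beyond the $d$ forced steps. So a leaf below action $0$ is either the unique leaf of cost zero, or it enters traps $i_1,\dots,i_r$ with $i_1>j$. At most $n_{i_1}\cdots n_{i_r}$ leaves share a given sequence of traps.

For $x\ge\beta/2$, the bound $c_i\ge\beta(i^3-2\epsilon)$ gives

$$\sum_in_i\frac{g(x+c_i)}{g(x)}\le\sum_i\exp\Big(\beta^2\big(2\epsilon i^3-\tfrac12i^3+\epsilon\big)\Big)\le\sum_{i\ge1}e^{-\beta^2i^3/4}\le\frac12.$$

Take a union bound over the leaves, and use this inequality to sum over all traps after the first. The probability that some leaf below action $0$ scores above $y_j$ is at most

$$g(y_j)+2\sum_{i>j}n_i\,g(y_j+c_i)\le e^{-\beta^2\epsilon^2/2}+2\sum_{i\ge2}e^{-\beta^2\epsilon i/2}.$$

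This tends to zero as $\beta\to\infty$.

**The loss.** There is thus a number $\beta_0(\epsilon,\delta)$ such that, for $\beta\ge\beta_0$, action $0$ is chosen with probability less than $\delta$ at every rung. These finitely many probabilities are continuous in $\gamma$, so the same holds for $\gamma$ close to $1$.

A cycle from rung $1$ that ends in trap $j$ lasts $j-1+hj^6$ steps. A cycle that avoids all traps lasts $J+d\le J+h(J+1)^6$ steps. The mean cycle length is therefore at most $h\tau_\delta$, where

$$\tau_\delta=\sum_{j\ge1}\delta^{j-1}(j^6+j-1)\longrightarrow1\quad\text{as }\delta\to0.$$

Each cycle begins with a payment of $c_1=(1-2\epsilon)\beta$ with probability at least $1-\delta$. By Lemma A.2,

$$\ell(\pi_d)\ge\frac{(1-\delta)(1-2\epsilon)}{\tau_\delta\sqrt h}\,b.$$

For large $A$ we may take $h=1$ for every $d$. Since $\epsilon$ and $\delta$ are arbitrary, this gives $\rho_A\to1$.

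For the uniform bound, fix $\epsilon=1/12$ and $\delta=1/2$. Use $h=1$ when $b\ge\beta_0$, and otherwise use $h=\lceil\beta_0^2\rceil$ provided $h\le d+1$. Only finitely many pairs $(A,d)$ remain. For each of them, the instance with $h=1$ has cycles of bounded length and a positive probability of paying $c_1$. Its loss stays bounded away from zero as $\gamma\to1$. ∎

### A.7 Proof of Theorem 4.1

**Part 1.** The oracle's action $a^*$ maximizes $Q_d(s,a)+\gamma^d(M_a-\mathbb EM_a)$. Let $\Psi_0(s)=\max_aQ_d(s,a)$. Compare $a^*$ with an action attaining this maximum and take expectations:

$$\Psi_0(s)\le\mathbb EQ_d(s,a^*)+\gamma^d\,\mathbb E\max_a(M_a-\mathbb EM_a)\le\mathbb EQ_d(s,a^*)+\gamma^db.$$

By (2), $Q_d(s,a)\le r(s,a)+\gamma\Psi_0(sa)$. Summing along the trajectory as in Section A.1 gives $\ell\le b$.

**Part 2.** Lemma A.3 with $k=0$ applies to the oracle. The estimates for the first term in Section A.5 then give both claims.

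**Part 3.** For $d=0$ there is no bias, and Theorem 3.4 applies. Let $d\ge1$, and block all actions other than $0$ and $1$.

There are rungs $1,\dots,d$, and the agent starts at rung $1$. At rung $j$, action $0$ is free and moves on. Action $1$ costs $c_j=K+\sqrt{2\log j}$ and returns to rung $1$. Rung $d$ is followed by a *fork*, at which both actions are free, then by $d$ forced steps, and then by rung $1$.

Consider a search from rung $j$, with $\gamma=1$ in the scores. Below action $0$, two leaves have no cost after the first action. Below action $1$ there is only one such leaf, because the choice at the fork is out of reach. In either subtree, each nonempty sequence $(i_1,\dots,i_r)$ of rungs at which further costs are paid belongs to at most one leaf. Let $H_a$ be the best score among these costly leaves below action $a$, not counting the cost of $a$ itself.

Let $S=\sum_{i\ge1}i^{-1}e^{-0.1\sqrt{2\log i}}<\infty$. For $x\ge0.1$,

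$$\sum_ig\big(x+\sqrt{2\log i}\big)\le Sg(x),\qquad\sum_ig(x+c_i)\le e^{-K/10}Sg(x).$$

Take $K$ large enough that $e^{-K/10}S\le1/2$. Summing over all nonempty sequences gives, for $y\ge0.1$,

$$\sum\bar\Phi\big(y-K+c_{i_1}+\dots+c_{i_r}\big)\le2Sg(y). \tag{8}$$

By (8), the second moment of $(H_1+K)_+$ is bounded uniformly in $K$, $j$ and $d$. The bias of action $1$ is $\mathbb E(H_1-\xi)_+$, where $\xi$ is the error at its one leaf without further costs. This bias tends to zero uniformly as $K\to\infty$. Fix an absolute $K$ for which it is at most $0.1$. The bias of action $0$ is at least the expected maximum of two independent standard normals, which is $1/\sqrt\pi>0.5$.

Apply (8) with $y=0.1$, and use $1-x\ge e^{-2x}$ on $[0,1/2]$. All leaves below action $0$ score at most $0.1-K$ with probability at least

$$\rho=\bar\Phi(K-0.1)^2e^{-4S}.$$

On that event, the corrected score of action $0$ is below $-K-0.4$. Independently, if $\xi\ge\sqrt{2\log j}-0.3$, the corrected score of action $1$ is at least $-K-0.4$. By continuity, for $\gamma$ close to $1$ the oracle pays at rung $j$ with probability at least

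$$q_j=\tfrac12\rho\,\bar\Phi\big(\sqrt{2\log j}-0.3\big).$$

Since $jq_j\to\infty$, there is an absolute $C$ with $\prod_{i<j}(1-q_i)\le Cj^{-2}$. The mean return time to rung $1$ is at most $C\sum_jj^{-2}+C/(d+1)\le3C$. Lemma A.2 gives $\ell\ge q_1K/(3C)$. ∎

### A.8 Proof of Proposition 4.2

At every state, let action $0$ be free and let action $1$ cost $\sqrt d$. The Bellman error of $(s,a)$ is then $|\gamma\max_{a'}\hat Q(sa,a')-\xi(sa)|$.

Call $s$ *bad* if $\xi(s0)\ge11$ and the errors at $s1,s00,s01,s10,s11$ all lie in $[-1,1]$. This event has a probability $\rho>0$ that is an absolute constant. At a bad state, $\hat\delta_o\ge10$ and $\hat\delta_e\le2$. For $d\ge2$ we have $\sqrt{(d-1)\log2}-1/\sqrt8\ge\sqrt d/3$, so (4) gives

$$B\le2\sqrt d-\tfrac{10}3\sqrt d<-\sqrt d.$$

Badness at time $t$ depends on errors at lengths $t+1$ and $t+2$. The only earlier decisions that read these errors are those at times $t-1$, $t-d$ and $t-d+1$. Given all the other errors, $s_t$ therefore has at most eight possible values. All of them are bad with probability at least $\rho^8$.

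The leaf errors at length $t+d+1$ are independent of $s_t$ and of its badness. Moreover, $M_1+\sqrt d$ and $M_0$ are independent and identically distributed. At a bad state, BCTS thus plays action $1$ with probability at least $1/2$. The expected cost at every time is at least $\rho^8\sqrt d/2$. ∎

### A.9 Proof of Theorem 5.1

**Lower bounds.** Let $k\le d$. Consider the event that the maximum of $(A-1)A^k$ errors exceeds $x_{k+1}$, while the maximum of $A^k$ others is at most $x_k$. Its probability is

$$(1-e^{-(A-1)/A})\,e^{-1}>1/7.$$

So Lemma A.3 applies with $c=w_k$ and $p>1/7$ whenever $k\le d'$. For $1\le k\le d'$ we have $k(1-p)^{d-1-k}\le1$. The denominator in the lemma is therefore at most $8$, and $\mathcal L^F\ge w_k/56$.

For the other bound, let action $0$ at the initial state be free and lead to forced steps forever. Let the other actions cost $S_d=x_{d+1}-x_0$ and lead to open steps forever. The agent pays if one of the $(A-1)A^d$ costly leaves has error above $x_{d+1}$ and the single free leaf has error at most $x_0$. This again has probability greater than $1/7$.

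**Upper bound.** Write $W=W_d$ and $\Lambda=-\log F$, so that $\Lambda(x_k)=A^{-k}$. Split $R_d=R^-+R^+$, where $R^-=\mathbb E(x_0-\xi)_+$. Since $1-F\le\Lambda$,

$$A^{d+1}\,\mathbb E(\xi-x_{d+1})_+\le A^{d+1}\int_{x_{d+1}}^\infty\Lambda(x)\,dx\le R^+. \tag{9}$$

The second term in (3) is at most $1-\gamma$ times the expected maximum of $A^d$ errors. By (9) and $x_0=\mathbb E(x_0-\xi)\le R^-$, this expected maximum is at most $x_{d+1}+R^+\le S_d+R_d$. It remains to bound the first term in (3) by $9W+R_d$.

The truncated error $\min\{\xi,x_{d+1}\}$ has distribution function $e^{-\bar\Lambda}$, where $\bar\Lambda(x)=\Lambda(x)\mathbf 1\{x<x_{d+1}\}$. We claim that

$$\bar\Lambda(x+2W)\le\bar\Lambda(x)/A\qquad\text{for }x\ge x_0. \tag{10}$$

If the left side is nonzero, then $x\in[x_k,x_{k+1})$ for some $k\le d-2$. In that case $\bar\Lambda(x)\ge A^{-k-1}$ and $x+2W\ge x_{k+2}$, which proves (10).

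Let $\Lambda_a(x)=\sum_{z\in Z_{s,a}}\Lambda(x-v(z))$, so that $\Pr(M_a\le x)=e^{-\Lambda_a(x)}$. Define $\bar\Lambda_a$ and $\bar M_a$ in the same way from the truncated errors. Choose $t_a$ with $\Lambda_a(t_a)=1$. Every summand is then at most $1$, so

$$t_a\ge y_a:=x_0+\max_{z\in Z_{s,a}}v(z).$$

Inequality (10) holds for $\bar\Lambda_a$ on $[y_a,\infty)$. Since $0\le\Lambda-\bar\Lambda\le A^{-d-1}$ on $[x_0,\infty)$, we also have $1/2\le\bar\Lambda_a(t_a)\le1$.

It follows that $\Pr(\bar M_a>t_a+2Wj)\le A^{-j}$ for integers $j\ge0$. Using (9) to undo the truncation,

$$\mathbb E\max_a(M_a-t_a)\le2W+A\sum_{j\ge1}2WA^{-j}+R^+\le6W+R^+.$$

In the other direction, $\Lambda_a(x)\ge\bar\Lambda_a(x)\ge2^{j-1}$ whenever $y_a\le x\le t_a-2Wj$. Below $y_a$, we bound $\Pr(M_a\le x)$ using only a leaf of largest true value. Hence

$$t_a-\mathbb EM_a\le\int_{-\infty}^{t_a}\Pr(M_a\le x)\,dx\le R^-+2W\sum_{j\ge0}e^{-2^{j-1}}\le R^-+3W.$$

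Adding the last two displays gives $\mathbb E\max_a(M_a-\mathbb EM_a)\le9W+R_d$. ∎

### A.10 Proof of Corollary 5.2

Theorem 5.1 gives $\mathcal L_d^F\ge w_0/56>0$. Since $d'\to\infty$, and since $R_d$ is bounded when $(w_k)$ is, the theorem also shows that $\mathcal L_d^F$ is bounded exactly when $(w_k)$ is.

On $[x_0,\infty)$ we have $1-F\le\Lambda\le2(1-F)$. Suppose $w_k\le W$ for all $k$. The argument for (10) gives $\Lambda(x+4W)\le\Lambda(x)/4$, so the tail condition holds with $h=4W$.

Conversely, assume the tail condition. If $(x_k)$ is bounded, so is $(w_k)$. Otherwise, choose an integer $j$ with $2^{j-1}\ge A$. For large $k$ we have $\Lambda(x_k+jh)\le2^{1-j}\Lambda(x_k)\le A^{-k-1}$, and hence $w_k\le jh$.

Bounded and Gaussian tails satisfy the condition, and in the Gaussian case $x_k=\Theta(\sqrt k)$. For a tail $\sim Ce^{-x^\alpha}$, we have $x_k^\alpha=k\log A+\log C+o(1)$, so $w_k=\Theta(k^{1/\alpha-1})$. For a tail $\sim Cx^{-\alpha}$ with $\alpha>1$, we have $x_k\sim(CA^k)^{1/\alpha}$, so $w_k=\Theta(A^{k/\alpha})$. In all these cases $R_d=O(W_d)$, and the table follows from $d'=d-O(\log d)$. ∎
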